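# Octagons Are Maximal: A Cost Dichotomy for Symmetric Linear Domains with Exact Projection and Best Join

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear abstract domains admit a polynomial-time program analysis. The domains considered consist of rational linear inequalities, contain the intervals, are symmetric (variables can be renamed and inequalities reversed), and have exact projection and best joins. Loops are handled by the standard widening.

With intervals, zones or octagons, the analysis takes polynomial time when loop nesting is bounded. For every other such domain, *any* sound deterministic verifier that proves all the assertions proved by the analysis needs worst-case time $2^{n^{\Omega(1)}}$, already on programs of size $n$ with two non-nested loops. This bound is unconditional. It covers two variables per inequality, logahedra with unbounded exponents, and polyhedra. For the two-variable domains on the hard side, we also show that the analysis itself is PSPACE-complete on loop-free programs and EXPTIME-complete in general.

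## I. Introduction

This article asks how far one can enrich the invariants $(\pm x\pm y\le c)$ of Miné's octagon domain [1] and still analyze a whole program in polynomial time. For symmetric linear domains with exact projection and best joins, no enrichment is possible. Moreover, the cost cannot be avoided by a better data structure or by another verification method, unless some proofs are given up.

**Example.** Suppose that arbitrary two-variable inequalities are allowed, and that the abstract state is $\{y\le ax\}$ with $a>0$. The analysis computes the invariants in braces.

```
x' := 0;  y' := 0;
skip or swap (x,y) with (x',y');     { y ≤ a·x,  y' ≤ a·x' }
assume x' = y;  y := y';             { y ≤ a²·x }
```

The join has duplicated a relation, and the last line composes the two copies. Starting from $a=2$, a sequence of $n$ such blocks yields the coefficient $2^{2^n}$.

Large invariants do not give a lower bound by themselves, since a verifier need not write them down. We use duplication to make the analysis discover the inductive invariant of an exponentially long computation. The program then really performs that computation.

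## II. Previous Work

### A. Numerical Abstract Domains.

The classical numerical domains of abstract interpretation [3] are the intervals and the polyhedra of Cousot and Halbwachs's POPL'78 article [4]. Miné placed zones [2] and octagons [1] between them, with cubic-time operators.

Simon, King, and Howe [5] went further with the *two variables per inequality* (TVPI) domain. Howe and King's ATVA'09 article [6] restricts its coefficients to powers of two, giving *logahedra*. Brain and Howe [7] recently studied normal forms and widenings for TVPI. The operators of these domains are polynomial in the size of their arguments, which leaves open the cost of analyzing a program.

### B. Lower Bounds.

Gawlitza and Monniaux [8] proved $\Sigma_2^p$-completeness for the existence of template invariants when transitions are given by formulas. Monniaux proved that the existence of polyhedral invariants is undecidable, first with a nonlinear guard [9] and then without one [10]. These results concern optimal invariants, which the widening does not try to find.

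Closer in spirit is Van Horn and Mairson's ICFP'08 article [11], which shows that computing the result of $k$-CFA is EXPTIME-complete. Our main bound also applies to every sound verifier that is more precise than the analysis.

### C. Our Contribution.

We list all symmetric linear domains with exact projection and best joins. For each of them other than intervals, zones and octagons, we prove that it is EXPTIME-hard to distinguish programs that the analysis proves correct from programs that really fail. We also find the exact complexity of the analysis in the two-variable cases.

Several ideas are borrowed:

- computing with shifts of long vectors, from Pratt and Stockmeyer [12];
- doubling the number of edges of a polygon by a symmetry [13], [14];
- slicing a convex hull, from Balas [15];
- storing a tape in the digits of a number [16], and using dual rails for monotone simulation [17];
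- placing a run along a convex curve by means of a clock, from Monniaux [9].

Section III classifies the domains and states the results. Section IV computes with planar constraints. Section V uses the widening to simulate a Turing machine, and Section VI extends the bound to all sound verifiers. Section VII gives the upper bounds.

## III. Linear Domains and Abstract Execution

### A. Linear Domains.

Variables range over $\mathbb Q$. Let $\mathcal L$ be a set of nonzero rational linear forms. A constraint $(\ell\le c)$ is *allowed* if $\ell\in\mathcal L$ and $c\in\mathbb Q$. An *element* is a set defined by finitely many allowed constraints.

**Definition 1.** The elements form a *linear domain* $\mathcal D$ if:

1. $\mathcal L$ contains every variable, and is closed under injective renaming and multiplication by nonzero rationals *(Symmetry)*.
2. The projection of an element along a variable is an element *(Exact Projection)*.
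3. Any two elements $P,P'$ over the same variables lie in a least element $P\sqcup P'$ *(Best Join)*.

For a subgroup $G$ of $\mathbb Q^*$, the *two-variable domain* $\mathcal D_G$ is given by the multiples of the forms $x$ and $y-ax$, with $a\in G$. The groups $\{1\}$, $\{\pm1\}$, $\pm2^{\mathbb Z}$ and $\mathbb Q^*$ give zones, octagons, logahedra and TVPI.

**Theorem 1.** The linear domains are the intervals, the polyhedra, and the $\mathcal D_G$ for which $G\cap\mathbb Q_{>0}$ is trivial, cyclic, or all of $\mathbb Q_{>0}$.

*Proof.* A hyperplane $\{\ell=0\}$ is an element exactly when $\ell\in\mathcal L$, because every constraint valid on it is parallel to it. So $\mathcal L$ contains the form of every hyperplane obtained by projecting allowed homogeneous equations. In particular, a variable can be deleted from a form by setting it to $0$.

Unless $\mathcal D$ is the interval domain, the set $G=\{a\ne0\mid y-ax\in\mathcal L\}$ is therefore nonempty. It is closed under inverses by symmetry. It is closed under products by projection of $\{z=ay,\ y=bx\}$.

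If some form has three or more variables, then some $z-ax-by$ is in $\mathcal L$, with $a,b\in G$. Substitution gives $z-x-y\in\mathcal L$. Every rational hyperplane through the origin is a projection of equations $z=x+y$, $x=y$ and $x=0$. Thus $\mathcal D$ is the polyhedron domain.

Otherwise $\mathcal D=\mathcal D_G$. If $G\cap\mathbb Q_{>0}$ is neither trivial nor cyclic, it is dense in $\mathbb R_{>0}$. For a rational $r>0$, the join of $(0,0)$ and $(1,r)$ must then be the segment between them. A constraint tight at its midpoint has slope $r$, so $r\in G$.

Conversely, the axioms are classical for intervals and polyhedra. Section VII constructs projections and joins for the listed $\mathcal D_G$. ∎

We call a linear domain *large* if it is not the interval, zone or octagon domain. A large domain allows $y-qx$ for some rational $q>1$, which we fix. For polyhedra we take $q=2$.

### B. Abstract Execution.

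A $\mathcal D$-*program* is generated by
$$s::=\textbf{skip}\mid\textbf{forget }x\mid\textbf{assume }g\mid s;s\mid s\textbf{ or }s\mid\textbf{loop }s,$$
where $g$ is an allowed constraint. It ends with an *assertion*, which is also an allowed constraint. Numbers are written in binary.

Executions start from any valuation. The statement **forget** assigns an arbitrary value, **or** chooses a branch, and **loop** repeats its body any number of times. Assignments such as $x:=y$, $x:=c$ and swaps are abbreviations.

A $\mathcal D$-*analysis* is an abstract execution in the style of [1, §VIII], starting from the whole space. It performs **forget** and **assume** exactly and uses $\sqcup$ for **or**. We write $[\![s]\!]P$ for the result of $s$ on $P$. This is monotone in $P$ when $s$ is loop-free.

For **loop** $s$, the analysis applies the standard widening. It chooses a finite list of allowed constraints defining the entry state. With $X$ the element defined by the current list, it deletes the constraints that $[\![s]\!]X$ violates. It repeats this until none is deleted, and returns $X$.

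The analysis *proves* the assertion if its final element implies it.

**Lemma 1.** Let $s$ be loop-free, and let $X$ be the result of **loop** $s$ on $P$, for any choice of list.

1. $P\subseteq X$ and $[\![s]\!]X\subseteq X$.
2. If $P$ has nonempty interior, $I$ is defined by some facet constraints of $P$, and $[\![s]\!]I\subseteq I$, then $X\subseteq I$.

*Proof.* The first part holds by construction. For the second, every list defining $P$ contains its facet constraints. While those of $I$ are present, $[\![s]\!]X\subseteq[\![s]\!]I\subseteq I$, so none of them is deleted. ∎

**Remark.** The lower bounds use nothing else about loops. They apply to any refinement of the widening that keeps these two properties.

### C. Main Results.

A *sound verifier* is any deterministic algorithm that answers "proved" only if no execution violates the assertion.

**Theorem 2.** Let $\mathcal D$ be a linear domain.

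1. If $\mathcal D$ is the interval, zone or octagon domain, some $\mathcal D$-analysis runs in polynomial time for each fixed bound on loop nesting.
2. If $\mathcal D$ is large and $A\in\mathrm{EXPTIME}$, a word $\omega$ can be mapped in polynomial time to a $\mathcal D$-program with two non-nested loops such that:
   - if $\omega\in A$, every $\mathcal D$-analysis proves the assertion;
   - if $\omega\notin A$, some execution violates the assertion.
3. If $\mathcal D$ is large, there is $\varepsilon>0$ with the following property. Every sound verifier that proves all the assertions proved by a $\mathcal D$-analysis takes time greater than $2^{|s|^\varepsilon}$ on infinitely many programs $s$ with two non-nested loops.

Part 3 follows from part 2 and the time hierarchy theorem, since such a verifier decides $A$.

**Theorem 3.** Let $\mathcal D$ be a large two-variable domain. Consider the problem of deciding whether a $\mathcal D$-analysis proves the assertion of a given program.

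1. On loop-free programs, it is PSPACE-complete.
2. It is EXPTIME-hard for every choice of lists, already with one loop. With the lists of Section VII, it is in EXPTIME for all programs.

Both lower bounds hold with a bounded number of variables.

## IV. Computing with Planar Constraints

In Sections IV–VI, $\mathcal D$ is large.

### A. Registers.

A *profile* is a function $f(x)=\min_i(a_ix+c_i)$ with finitely many terms, where $a_i>0$, $y-a_ix\in\mathcal L$ and $c_i\ge0$. The empty minimum $+\infty$ is permitted.

We identify $f$ with the element $\{y\le f(x)\}$. This set contains the origin and projects onto all of $\mathbb Q$ on both axes. Every constraint valid on it has the form $y\le ax+c$ with $a>0$ and $c\ge0$. So the join of two profiles is a profile.

A *register* is a pair of variables. A *register state* is a product of profiles over disjoint registers, with all other variables unconstrained.

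**Lemma 2.** In a register state containing $f$ and $g$, a bounded number of loop-free statements can place any of the following in a free register, leaving the other registers unchanged:
$$qx,\quad x/q,\quad x+c\ \ (c\ge0),\quad f,\quad \min(f,g),\quad f\sqcup g,\quad g\circ f.$$

*Proof.* The first three need one **assume**.

To copy $f$ in a two-variable domain, set the free register to $(0,0)$, then either skip or swap the two registers. With $X$ the rest of the state, we obtain
$$(X\times f\times\{0\})\ \sqcup\ (X\times\{0\}\times f).$$
The element $X\times f\times f$ contains both operands. Every variable is unbounded in both directions in some operand, while the variables outside its register stay at $0$. So an allowed constraint valid on both operands involves a single register, and holds on $X\times f\times f$. This product is therefore the join.

For polyhedra, also set a variable $t$ to $0$ in the first branch and to $2$ in the second. The join is the convex hull of the operands plus their recession cones. Its slice at $t=1$ is $X\times R\times R$, where $R$ is the set $f$ shrunk by a factor of two. Assume $t=1$, forget $t$, and double the four variables.

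The other operations act on copies of $f$ in $(x,y)$ and of $g$ in $(x',y')$.

- For the minimum, assume $x=x'$ and $y=y'$, then forget $x',y'$.
- For the composition, assume $x'=y$, set $y:=y'$, then forget $x',y'$. This is correct because $g$ is increasing.
- For the join, either skip or set $(x,y):=(x',y')$, forgetting $x',y'$ in each branch. We have $(X\times f)\sqcup(X\times g)=X\times(f\sqcup g)$. In a two-variable domain this follows from the argument above, and for closed convex hulls it is immediate. ∎

By repeated squaring, the profile $q^ex$ takes $O(\log(|e|+2))$ statements and a bounded number of registers. We can thus turn $f$ into $x\mapsto q^ef(q^{e'}x)$ for exponents written in binary.

### B. Vectors.

We store a vector in a profile, one entry per edge. Let $K$ be a power of two. Let $M$ and $\Lambda$ be powers of $q$, with $M\ge\max(2,1/(q-1))$. For an integer *weight* $w\ge1$, put
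$$\xi_k(x)=q^{-wk}\Lambda^{-k}x,\qquad H_k(a)=\{y\le q^{-wk}x+\Lambda^ka\}.$$

**Definition 2.** Let $r\ge2$ and $\Lambda>M^{2r}$. A profile $f$ *reads* $a$ at index $k$, with weight $w$ and *margin* $r$, if
$$f(x)=\Lambda^k(\xi_k(x)+a)\quad\text{whenever}\quad M^r\le\xi_k(x)\le\Lambda M^{-r}.$$
This interval of values of $x$ is the *window* of $k$. The profile *holds* a possibly partial vector $(a_k)_{0\le k<K}$ if it reads each defined entry $a_k$ at $k$.

If $f$ reads $a$ at $k$, then $H_k(a)$ is a facet constraint of $f$, by concavity.

**Lemma 3.** Suppose that all entries lie in $[1/M,M]$, and that $q^{wK}\le M$ for all weights $w$ involved. Let $f$ hold $a$ and $g$ hold $b$, with margin $r$. Both have weight $w$, except in part 6.

1. For a total vector $c$, the profile $[c]=\bigcap_kH_k(c_k)$ holds $c$ with margin $2$ *(Constants)*.
2. $\min(f,g)$ and $f\sqcup g$ hold $\min(a,b)$ and $\max(a,b)$ with margin $r$, wherever both entries are defined *(Min and Max)*.
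3. $S_sf(x)=\Lambda^{-s}f(\Lambda^sq^{ws}x)$ holds $(a_{k+s})_k$ with margin $r$ *(Shift)*.
4. If $a_k=b_k$, then $f\sqcup\min(g,h)$ reads $a_k$ at $k$ with margin $r$, for every profile $h$ *(Clamp)*.
5. If $\mu\in[1/M,M]$ is a power of $q$, then $\mu f(x/\mu)$ holds $\mu a$ with margin $r+1$ *(Scaling)*.
6. If $g$ has weight $w'$, then $g\circ f$ holds $(b_k+q^{-w'k}a_k)_k$ with weight $w+w'$ and margin $r+1$ *(Composition)*.

*Proof.* 1. In the window of $k$, write $\xi=\xi_k(x)$. The boundary of $H_j(c_j)$, divided by $\Lambda^k$, has height $q^{-w(j-k)}\xi+\Lambda^{j-k}c_j$. For $j>k$, this is at least $\Lambda/M\ge2\xi\ge\xi+c_k$. For $j<k$, it is at least $q\xi\ge\xi+M\ge\xi+c_k$.

2. The minimum is pointwise. The join contains both profiles and lies in the element $H_k(\max(a_k,b_k))$.

3. We have $\xi_{k+s}(\Lambda^sq^{ws}x)=\xi_k(x)$.

4. The result contains $f$ and lies in $H_k(a_k)$.

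5. The window moves by a factor of at most $M$.

6. Take $x$ in the new window, and put $\xi=q^{-(w+w')k}\Lambda^{-k}x$. The coordinate of $x$ for weight $w$ is $q^{w'k}\xi\in[\xi,M\xi]$, so $x$ is in the window of $f$. The coordinate of $f(x)$ for weight $w'$ is then $\xi+q^{-w'k}a_k\in[\xi,2\xi]$, so $f(x)$ is in the window of $g$. Substitution gives the formula. ∎

A *cube* is the set of indices in $[0,K)$ with some binary digits prescribed. Let $c$ be a positive integer or a power of $q$. To build $\bigcap H_k(c)$ over a cube, shift $H_0(c)$ to the least index of the cube. Then replace $f$ by $\min(f,S_{-2^j}f)$ for each free digit $j$.

An interval is a union of $O(\log K)$ cubes. So a vector with such entries that is constant on each of polynomially many cubes or intervals can be loaded by polynomial code. This takes a bounded number of registers.

**Lemma 4.** Vectors $a$ and $b$ of weights $w$ and $w'$ can be added in $O(\log K)$ operations of Lemma 3, provided that its bounds hold throughout. The sum has weight $w+w'$.

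*Proof.* Let $\chi^j_k$ be $M$ if digit $j$ of $k$ is $1$, and $1/M$ otherwise. The update
$$a\leftarrow\max\bigl(a,\ \min(q^{w'2^j}a,\ \chi^j)\bigr)$$
multiplies $a_k$ by $q^{w'2^j}$ exactly when that digit is $1$. Doing this for all $j$ gives $(q^{w'k}a_k)_k$. Now apply Lemma 3.6. ∎

In each construction below, we first choose $M$ large enough for Lemma 3. We then take $\Lambda=M^{2p+6}$, where $p$ is the number of uses of Lemma 3.5 and 3.6. These two operations never occur inside a loop, so all margins are at most $p+2$. The exponents of $M$ and $\Lambda$ in base $q$ will have polynomially many bits.

### C. Loop-Free Programs.

*Proof of the lower bound in Theorem 3.1.* Take a quantified Boolean formula with a CNF matrix and variables $X_0,\dots,X_{n-1}$, listed from the innermost to the outermost. Let $K=2^n$, and let an index encode an assignment. Represent true by $1$ and false by $2$.

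A literal is constant on each of two cubes. Disjunction is $\min$ and conjunction is $\max$. So the truth table $a$ of the matrix can be computed with a bounded number of registers.

For $j=0,\dots,n-1$, replace $a_k$ by $\min(a_k,a_{k+2^j})$ if $X_j$ is existential, and by the maximum otherwise. Entry $0$ is then the truth value of the formula. The assertion $y-x\le1$, which is $H_0(1)$, is proved exactly when the formula is true. ∎

## V. Computing with the Widening

### A. Runs as Sequences.

Fix $A\in\mathrm{EXPTIME}$ and a one-tape machine deciding it. Given $\omega$, choose $n$ polynomial in $|\omega|$ so that $|\omega|$ and the running time are less than $2^{n-1}$. We may assume that the machine never visits cell $0$, and that it halts on cell $1$ with an erased tape.

Number the tape letters and the state–letter pairs $1,\dots,m$, with $1$ for the blank. Let $\delta$ give the next content of a cell from those of the cell and its two neighbors. We let an accepting head disappear and a rejecting head stay forever.

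Put $L=2^n+2$. Concatenate the successive configurations, each of width $L-1$, into a sequence $d_0,d_1,\dots$. The border cells stay blank, so
$$d_{t+L}=\delta(d_t,d_{t+1},d_{t+2})\qquad(t\ge0).\tag{1}$$
Let $T=2^n(L-1)+1$. If $\omega\in A$, then $d_t=1$ for all $t\ge T$. Otherwise $d_T>1$.

Let $K$ be the least power of two with $K\ge T+L$. For $1\le i\le m$ and $0\le t<K$, put $b^i_t=1$ if $d_t=i$, and $b^i_t=m$ otherwise.

### B. The First Loop.

**Lemma 5.** One can construct in polynomial time a program with one loop whose final abstract state $X$ satisfies $X^-\subseteq X\subseteq X^+$. Here $X^-$ and $X^+$ are register states that both hold $b^1,\dots,b^m$, with weight $1$ and margin $2$. The number of variables depends only on the machine.

*Proof.* For $t<L$, put $lo^i_t=hi^i_t=b^i_t$. For $t\ge L$, put $lo^i_t=1$ and $hi^i_t=m$. These vectors are constant on polynomially many intervals.

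Use registers $f^1,\dots,f^m$. Let *cap* replace each $f^i$ by $\min(f^i,[m])$. Let *update* simultaneously replace each $f^i$ by
$$[lo^i]\ \sqcup\ \min\Bigl([hi^i],\ \min_{\delta(j,k,l)=i}\bigl(S_{-L}f^j\sqcup S_{1-L}f^k\sqcup S_{2-L}f^l\bigr)\Bigr).$$
Scratch variables are forgotten after use. The program loads $[1]$ in every $f^i$, giving a state $X_0$, and then runs
$$\textbf{loop}\,(\textit{cap};\textit{update});\ \textit{cap}.$$
Let $Y$ be the result of the loop.

Put $X_{j+1}=[\![\textit{cap};\textit{update}]\!]X_j$. By Lemma 1.1 and monotonicity, $X_j\subseteq Y$ for all $j$. Each $X_j$ holds total vectors with margin $2$: we use Lemma 3.4 for $t<L$, and Lemma 3.2–3 for $t\ge L$. By (1) and induction, their entries at indices $t<j$ are the $b^i_t$. So we can take $X^-=[\![\textit{cap}]\!]X_K$.

Let $I$ impose $H_t(1)$ on register $f^i$ whenever $t<K$ and $d_t=i$. These are facet constraints of $X_0$, which has nonempty interior. The registers of $X^+=[\![\textit{cap}]\!]I$ are exactly the profiles $[b^i]$. By (1), they still hold the $b^i$ after *update*, and so they still satisfy $I$. Lemma 1.2 gives $Y\subseteq I$, hence $X\subseteq X^+$. ∎

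*Proof of the lower bound in Theorem 3.2.* Take $A$ to be EXPTIME-complete. After this program, compute $S_Tf^1$ and assert $y-x\le1$. From either $X^-$ or $X^+$, the assertion is proved exactly when $d_T=1$. By monotonicity, the same holds from $X$. ∎

## VI. Application to Sound Verifiers

So far the computation takes place only in the abstract semantics, and a more precise verifier could ignore it. We now add a second loop whose executions follow (1). The first loop will supply its invariant.

### A. A Queue in One Number.

Let $B\ge4m$ be a power of $q$, and let $Q=B^2$. Encode $L$ consecutive symbols by
$$z_t=B^2d_t+Bd_{t+1}+\sum_{0\le i<2^n}Q^{-i}d_{t+2+i}.$$
Let $Z$ be the value of this expression when all symbols are $1$. Then $z_T=Z$ if $\omega\in A$, and $z_T>Z$ otherwise.

For a triple of symbols $\gamma=(\gamma_0,\gamma_1,\gamma_2)$, put
$$p(\gamma)=B^2\gamma_0+B\gamma_1+\gamma_2,\qquad h(\gamma)=p(\gamma)-\gamma_1-\gamma_2/B-Q^{-2^n}\delta(\gamma).$$
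For $\gamma^*=(d_t,d_{t+1},d_{t+2})$, the bound $m/(Q-1)\le\frac14$ and equation (1) give
$$0\le z_t-p(\gamma^*)\le\tfrac14,\qquad z_{t+1}=Q\,(z_t-h(\gamma^*)).\tag{2}$$

Distinct triples have distinct values of $p$. Moreover, if $\Delta=p(\gamma)-p(\gamma')>0$, then
$$0\le h(\gamma)-h(\gamma')\le2\Delta-\tfrac12.\tag{3}$$
Indeed, $h(\gamma)-h(\gamma')$ differs from $\Delta$ by at most $|\gamma_1-\gamma_1'|+\frac12$. If the first two symbols agree, this error is at most $\frac12$ and $\Delta\ge1$. Otherwise it is at most $m$, and $\Delta\ge B-m\ge3m$. In both cases it is at most $\Delta/2$, and $\frac32\Delta\le2\Delta-\frac12$.

We represent $z_t$ by the two numbers $\beta+z_t$ and $\beta-z_t$. Upper bounds are then enough to control a step.

**Lemma 6.** For each triple $\gamma$, consider the constraints
$$\begin{aligned}u'&\le Q(u-h(\gamma)),&\quad u'&\le Q(v+2p(\gamma)+\tfrac12-h(\gamma)),\\ v'&\le Q(v+h(\gamma)),&\quad v'&\le Q(u-2p(\gamma)+h(\gamma)).\end{aligned}\tag{4}$$
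For all $t\ge0$ and $\beta\in\mathbb Q$:

1. If $u\le\beta+z_t$ and $v\le\beta-z_t$, then (4) implies $u'\le Q\beta+z_{t+1}$ and $v'\le Q\beta-z_{t+1}$, whichever $\gamma$ is used.
2. The values $u=\beta+z_t$, $v=\beta-z_t$, $u'=Q\beta+z_{t+1}$ and $v'=Q\beta-z_{t+1}$ satisfy (4) for $\gamma=\gamma^*$.

*Proof.* Part 2 follows from (2), and so does part 1 for $\gamma=\gamma^*$. By (2), it remains to show $u'/Q\le\beta+z_t-h(\gamma^*)$ and $v'/Q\le\beta-z_t+h(\gamma^*)$ for the other triples.

Suppose $\Delta=p(\gamma)-p(\gamma^*)>0$. The first constraint on $u'$ suffices, since $h(\gamma)\ge h(\gamma^*)$. The second constraint on $v'$ suffices, since
$$h(\gamma)-h(\gamma^*)\le2\Delta-\tfrac12\le2p(\gamma)-2z_t.$$

Suppose $\Delta=p(\gamma^*)-p(\gamma)>0$. The first constraint on $v'$ suffices, since $h(\gamma)\le h(\gamma^*)$. The second constraint on $u'$ suffices, since
$$h(\gamma^*)-h(\gamma)\le2\Delta-\tfrac12\le2z_t-2p(\gamma)-\tfrac12.\qquad∎$$

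### B. Long Guards.

Some of these constants have exponentially many bits. Call a number *short* if it is given as a sum of polynomially many terms $cq^e$, where $c\in\mathbb Q$ and $e\in\mathbb Z$ have polynomial bit length. The numbers $h(\gamma)$ are short. So is $Z$, by the formula for a geometric sum. So is $z_0$, which differs from $Z$ in $O(|\omega|+1)$ terms.

A *long guard* is a constraint $y\le q^ex+c$ with $e$ in binary and $c$ short. Adding $cq^e$ amounts to scaling by $q^{-e}$, adding $c$, and scaling by $q^e$. With scratch variables, a long guard is therefore a chain of ordinary constraints $x'\le x+c$ and *links* $x'\le q^ex$ with $e\ne0$.

We implement the links with an ordered list of *sample registers* $(x_i,y_i)$, each with an exponent $e_i$. Either $e_i=\pm1$, or $e_i=e_j+e_k$ for two distinct earlier registers $j,k$. Each register has a *sampling action*:

- if $e_i=\pm1$: forget $x_i,y_i$ and assume $y_i=q^{e_i}x_i$;
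- otherwise: assume $y_j=x_k$ and set $(x_i,y_i):=(x_j,y_k)$.

Each occurrence of a link gets its own register $i$, with $e_i=e$. Its code is **assume** $x_i=x$; **assume** $x'\le y_i$. By repeated doubling, polynomially many registers suffice.

**Lemma 7.**

1. The sampling actions preserve the conjunction of the constraints $y_i\le q^{e_i}x_i$. Under these constraints, the code of a long guard implies that guard.
2. From any valuation, sampling actions can move all sample registers to prescribed points of their lines $y_i=q^{e_i}x_i$, without changing other variables. So any sequence of true long guards can be passed after suitable sampling.

*Proof.* Part 1 holds because all the maps involved are increasing.

For part 2, we show by induction that register $i$ can be set while changing only registers up to $i$. This is clear if $e_i=\pm1$. Otherwise, set the later of $j,k$, then the earlier, and then run the action of $i$. All registers can now be set, from the last to the first. ∎

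### C. The Second Loop.

Take $M=q^{cLK}$, where the integer constant $c$ is large enough in terms of $q$ and $m$. Then $Q^K\le M$ and $z_t\le M$. Let $\Lambda$ be chosen as in Section IV-B for the vector computation of Lemma 9 below, and put $\rho=q^{-L}/\Lambda$.

The loop uses a clock $\tau$ and variables $u,\bar v$. We write $v$ for $\bar v-(m+1)Z$. This substitution keeps all constants short. The body chooses among the following actions, each of which first forgets its scratch variables:

- the sampling actions;
- *start*: set $\tau:=4$, forget $u,\bar v$, and assume $u\le\tau+\Lambda+z_0$ and $v\le\tau+\Lambda-z_0$;
- *step*$_\gamma$, for each triple $\gamma$: assume $\tau\ge4$, $\tau\le(\rho/Q)\tau'$ and (4), then set $(\tau,u,\bar v):=(\tau',u',\bar v')$.

Put $\beta_t(\tau)=\rho^t\tau+\Lambda Q^t$. Let $J$ be the element defined by all the constraints $y_i\le q^{e_i}x_i$ and
$$u\le\beta_t(\tau)+z_t,\qquad v\le\beta_t(\tau)-z_t\qquad(0\le t\le T).\tag{5}$$

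**Lemma 8.** $[\![\textit{body}]\!]J\subseteq J$.

*Proof.* Each action is analyzed exactly, and a join of elements contained in $J$ is contained in $J$. So it is enough to check each action on valuations. Lemma 7.1 handles the sampling actions and lets us use the long guards.

After *start*, (5) holds for $t=0$. It also holds for $t\ge1$, because
$$\beta_t(4)-z_t\ge\Lambda Q-M\ge4+\Lambda+M.$$

For *step*$_\gamma$, the clock guard gives $Q\beta_t(\tau)\le\beta_{t+1}(\tau')$. By Lemma 6.1, the old constraints of index $t$ imply the new ones of index $t+1$. This covers the indices $1,\dots,T$. Finally $\tau'\ge4Q\Lambda$, so
$$\beta_0(\tau')-\beta_1(\tau')=(1-\rho)\tau'+\Lambda-\Lambda Q\ge\Lambda\ge2M.$$
The new constraints of index $0$ therefore follow from those of index $1$. ∎

### D. Supplying the Invariant.

**Lemma 9.** One can construct in polynomial time a program *seed*, with one loop, whose final abstract state contains the origin, has nonempty interior, and has every constraint of $J$ as a facet constraint.

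*Proof.* Begin with the program of Lemma 5. The rest is loop-free, and we first follow it from $X^-$ or $X^+$.

Compute the vectors
$$d=\min_i\max(b^i,i),\qquad m+1-d=\min_i\max(b^i,\,m+1-i).$$
Starting from $s^0=d$, use Lemma 4 to compute
$$s^{j+1}_t=s^j_t+Q^{-2^j}s^j_{t+2^j}\quad(0\le j<n),\qquad z_t=B^2d_t+Bd_{t+1}+s^n_{t+2}.$$
This gives a profile $f$ of weight $L$ holding $z_t$ for $t\le T$. The same code on $m+1-d$ gives a profile $\bar f$ holding $(m+1)Z-z_t$. All weights are at most $L$. Apart from the masks $\chi^j$, all entries and scale factors lie between $Q^{-L}$ and $3mQq^{LK}$. So our choice of $M$ meets the bounds of Lemma 3.

Next build
$$g(y)=\min_{0\le j<K}\bigl(\Lambda^{-j}y+\Lambda Q^j\bigr).$$
This takes $\log_2K$ doublings from $y+\Lambda$, since replacing a profile $\varphi$ by $Q^s\varphi((Q\Lambda)^{-s}y)$ sends term $j$ to term $j+s$.

On the window of $t$ we have $f(x)=\Lambda^t\eta$, where $\eta=\rho^tx+z_t\in[M^2,\Lambda]$. At this point, term $t$ of $g$ has value $\eta+\Lambda Q^t$, and no term is smaller:

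- a term $j>t$ is at least $2\Lambda Q^t\ge\eta+\Lambda Q^t$;
- a term $j<t$ is at least $\Lambda\eta\ge\eta+\Lambda M\ge\eta+\Lambda Q^t$.

Thus $g\circ f=\beta_t+z_t$ on that window. Likewise $g\circ\bar f=\beta_t+(m+1)Z-z_t$ there.

Load $q^{e_i}x$ in each sample register. Identify the abscissas of $g\circ f$ and $g\circ\bar f$ with $\tau$, call their ordinates $u$ and $\bar v$, and forget all other variables outside the sample registers. The state is now
$$\{u\le g(f(\tau)),\quad \bar v\le g(\bar f(\tau)),\quad y_i\le q^{e_i}x_i\text{ for all }i\}.$$
It has all the required properties.

By monotonicity, the actual final state lies between the two states obtained from $X^-$ and $X^+$. It contains the smaller one, so it contains the origin and has nonempty interior. Each constraint of $J$ is valid on the larger one and defines a facet of the smaller one. So it defines a facet of the actual state. ∎

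### E. The Reduction.

*Proof of Theorem 2.2.* Put $\tau_t=4(Q/\rho)^t$, so that $\beta_t(\tau_t)=(4+\Lambda)Q^t$. The program is:

> (*seed* **or** set all variables to $0$);
> **loop** *body*;
> forget $x$ and the scratch variables;
> **assume** $\tau\le\tau_T$;
> **assume** $x\le u-(4+\Lambda)Q^T-Z$;
> **assert** $x\le0$.

Both final guards are long guards. The first uses a scratch variable set to $0$.

Suppose $\omega\in A$. The first join returns the final state of *seed*, since that state contains the origin. By Lemmas 8, 9 and 1.2, the result of the second loop lies in $J$. The remaining code is analyzed exactly. From (5) at $t=T$ and $\tau\le\tau_T$, we get $x\le z_T-Z=0$. The assertion is proved.

Suppose $\omega\notin A$. Consider the execution that takes the second branch, runs *start*, and then runs *step*$_{\gamma^*}$ for $t=0,\dots,T-1$. It samples before each of these actions as in Lemma 7.2. By Lemma 6.2, it can maintain
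$$\tau=\tau_t,\qquad u=(4+\Lambda)Q^t+z_t,\qquad v=(4+\Lambda)Q^t-z_t.$$
It then samples once more, leaves the loop, and passes the final guards with $x=z_T-Z>0$. The assertion is violated. ∎

## VII. Operators and Cost

We now prove the upper bounds. Let $N$ be the number of variables of the program $s$. Loop heads only delete constraints. So every state met by the analysis is obtained through at most $|s|$ levels of the other operators, however many iterations take place.

### A. Intervals, Zones, and Octagons.

*Proof of Theorem 2.1.* Use bounds for intervals, closed matrices for zones [2], and strongly closed matrices for octagons [1]. Each operator takes $O(N^3)$ arithmetic operations. Once the constants of the program have a common denominator, each operator lengthens the numbers by $O(N)$ bits. So all numbers have polynomial length.

A list has $O(N^2)$ constraints, and each run of a loop evaluates its body $O(N^2)$ times. The total time is polynomial for fixed nesting depth. ∎

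### B. Two-Variable Domains.

Let $G$ be as in Theorem 1. We represent an element by a list of constraints for each pair of variables. Let $\nu\ge1$ bound the number of constraints and $b$ their bit length.

**Pruning.** If a planar list defines a set with nonempty interior, we keep one copy of each facet constraint. After duplicates are removed, these are the constraints not implied by two others. Otherwise the set is empty, a point, or part of a line. Then at most four of the constraints define it, and we keep the first such sublist.

**Projection.** Fourier–Motzkin elimination of $x$ produces allowed constraints of bit length $O(b)$, because $G$ is a group. The resulting constraints on $y,z$ define the projection of the polyhedron given by the old constraints on $x,y,z$. A polyhedron in dimension three with $\nu$ facets has $O(\nu)$ edges. So pruning leaves $O(\nu)$ constraints for each pair.

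**Join.** Emptiness is detected by projection. The join of nonempty elements is the conjunction of the joins of their planar projections. So let $P,P'$ be planar, and let $\sigma$ be the support function of $P\cup P'$.

Take a finite set $U$ of directions, containing the four axis directions, such that $\sigma$ is linear or infinite on each open sector between consecutive ones. One such set has size $O(\nu)$, since the closed convex hull has $O(\nu)$ edges. Another is easy to list. It consists of the axes and, with both signs, the normals of the constraints and of the lines joining a vertex of $P$ to a vertex of $P'$.

In each open quadrant, the allowed slopes are none, all, or a geometric progression. So a direction that is not allowed has a nearest allowed direction on each side, of proportional bit length. Replace each such direction of $U$ by these two neighbors, giving $U'$.

An allowed direction outside $U'$ lies between two consecutive members of $U'$, with no member of $U$ strictly between them. Its bound is therefore infinite or follows from theirs. Hence the finite bounds $\langle e,\cdot\rangle\le\sigma(e)$ for $e\in U'$ define $P\sqcup P'$. After pruning, there are $O(\nu)$ of them, of bit length $O(b)$.

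*Proof of the upper bounds in Theorem 3.* Each operator consists of $O(N)$ rounds of the steps above. A round multiplies $\nu$ by a polynomial in $N$, and $b$ by a constant. All lists therefore have size $2^{\mathrm{poly}(|s|)}$. Whether a state implies a constraint is decided on a planar projection.

We use these lists for the widening. Each run of a loop then takes $2^{\mathrm{poly}(|s|)}$ iterations, and loops are nested at most $|s|$ deep. This gives exponential time.

For loop-free programs, each round can be computed in space polylogarithmic in the size of its input. Indeed, it only searches through bounded tuples of constraints, and performs arithmetic, comparisons, and powering of the generator of $G\cap\mathbb Q_{>0}$ when that group is cyclic. The rounds have polynomial depth and inputs of exponential size. Recomputing the bits of intermediate lists on demand therefore takes polynomial space. ∎

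## VIII. Conclusion

Among symmetric linear domains with exact projection and best joins, octagons form the largest one whose analysis is polynomial for bounded loop nesting. Once a slope other than $\pm1$ is allowed, joins and compositions can compute on exponentially long vectors, and the widening can run an exponential-time machine. No sound verifier matches the resulting proofs in polynomial time.

These are worst-case bounds for programs over the rationals. They do not cover template families that lack exact projection, such as logahedra with bounded exponents. They show that any polynomial-time implementation of a large domain must fail to prove some assertions that its exact operators would prove.
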